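\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Tight Sample Complexity Bounds for (High-Fidelity) Tomography from Single Copies of a Purification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $\Theta\big(\frac{rd}{\epsilon}\min\{r,\,1+\sqrt{m/d}\}\big)$ copies of a purification, measured one at a time, are necessary and sufficient to learn a rank-$r$, dimension-$d$ mixed state with fidelity $1-\epsilon$. Here $m$ is the dimension of the purifying register, $r\geq 2$, and $\epsilon\leq c/r$ for an absolute constant $c$. The lower bound allows arbitrary adaptive measurements and holds for every $\epsilon\leq c$. If the algorithm is also told a vector that has fidelity at least $1/2$ with the purification, we obtain tight bounds for all errors below $c$, in both fidelity and trace distance.
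\end{abstract}

\section{Background}

We consider tomography of a subsystem of a pure state. The input is $n$ copies of an unknown state $\ket{\psi}_{XY}$, where the register $Y$ has dimension $d$ and the purifying register $X$ has dimension $m$. The reduced state $\rho=\Tr_X\ketbra{\psi}{\psi}$ is promised to have rank at most $r$, and the output is a classical description of a state $\sigma$ on $Y$. \emph{Fidelity tomography} asks for $F(\rho,\sigma)\geq 1-\epsilon$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. \emph{Trace distance tomography} asks for $\frac12\|\rho-\sigma\|_1\leq\delta$. An algorithm must succeed with probability at least $2/3$ on every input.

When the copies can be measured jointly, the register $X$ is of no use. Following work of Haah et al.~\cite{haah} and O'Donnell and Wright~\cite{ow}, Yuen~\cite{yuen} obtained an $\Omega(rd/\epsilon)$ lower bound for fidelity tomography by turning a learner for $\rho$ into a learner for a purification with $m=r$. Scharnhorst, Spilecki and Wright~\cite{ssw} established this bound at constant success probability and extended it to trace distance. Pelecanos, Spilecki and Wright~\cite{psw} matched it. The answer $\Theta(rd/\epsilon)$ is the same for every $m\geq r$, because copies of $\rho$ can be converted jointly into copies of a random purification~\cite{twz}.

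The situation is different for \emph{single-copy algorithms}. Such an algorithm measures the copies one after another and keeps only classical information. Each measurement is an arbitrary POVM on $XY$ and may depend on all earlier outcomes. Without $X$, single-copy trace distance tomography takes $\Theta(r^2d/\delta^2)$ samples~\cite{gkkt,chlls,nz}, and fidelity tomography takes $r^2d/\epsilon$ samples up to logarithmic factors~\cite{chlls,fo}. With a purifying register of dimension $m=r$, the extra factor of $r$ disappears, since one can simply learn $\ket\psi$. Pelecanos et al.~\cite{pstw} build an optimal algorithm on this fact, and suggest that joint measurements help tomography because they produce consistent purifications. Liu et al.~\cite{lgdc} showed that small purifying registers also give exponential savings in other learning tasks.

A subsystem of a pure state comes with a purification for free, but one does not get to choose its size. For general $m$ there are two obvious strategies: ignore $X$, or learn all of $\ket\psi$ from $O(r(d+m)/\epsilon)$ samples. We show that both can be beaten by a polynomial factor, and we find the optimal tradeoff. Define
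\[
 N_F=\frac{rd}{\epsilon}\min\Big\{r,\ 1+\sqrt{m/d}\Big\},
 \qquad
 N_T=\frac{rd}{\delta^2}\min\Big\{r,\ 1+\delta\sqrt{m/d}\Big\}.
\]
In both theorems below, $2\leq r\leq\min\{d,m\}$, and $\epsilon$ and $\delta$ are at most a sufficiently small absolute constant. All implied constants are absolute.

\begin{theorem}\label{thm:main}
Every single-copy algorithm for fidelity tomography needs $\Omega(N_F)$ copies of $\ket\psi$. If $m\leq d/\epsilon^2$ or $m\geq r^2d$, then $O(N_F)$ copies suffice. In particular, when $\epsilon\leq 1/r$ the sample complexity is $\Theta(N_F)$ for every $m$.
\end{theorem}

The restriction in the upper bound comes from the cost of finding a rough first approximation to $\ket\psi$. A \emph{hint} is a classical description of a unit vector $\ket g$ with $|\langle g|\psi\rangle|^2\geq 1/2$. An example is the state that a reasonably accurate device was meant to prepare.

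\begin{theorem}\label{thm:hint}
For single-copy algorithms that are given a hint, the sample complexity of fidelity tomography is $\Theta(N_F)$, and that of trace distance tomography is $\Theta(N_T)$. Without a hint, trace distance tomography needs $\Omega(N_T)$ copies, and $O(N_T)$ copies suffice if $m\leq d/\delta^2$ or $m\geq r^2d/\delta^2$.
\end{theorem}

We point out three consequences.
\begin{enumerate}
\item For unbounded rank, a purification can replace joint measurements in fidelity tomography if and only if $m=O(d)$. Once $m\geq r^2d$, it saves at most a constant factor.
\item Learning $q\leq Q/2$ qubits of an arbitrary $Q$-qubit pure state, to infidelity $\epsilon\leq c\,2^{-q}$, takes $\Theta(\min\{8^q,2^{q+Q/2}\}/\epsilon)$ single-copy measurements. Measuring the other qubits starts to help at $q=Q/4$. At $q=Q/3$ the cost is $2^{5Q/6}/\epsilon$, whereas both obvious strategies cost $2^Q/\epsilon$.
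\item In the usual models, fidelity and trace distance tomography have the same cost when $\epsilon=\delta^2$. Here they do not. For $m=r^2d$ and $\delta\leq c/r$, their costs are $\Theta(r^2d/\delta^2)$ and $\Theta(rd/\delta^2)$ respectively.
\end{enumerate}

The main contribution is the lower bound. A standard way to handle a random pure state is to compare it with a mixed state, as in~\cite{cchl}. That comparison breaks down after about $\sqrt{dm}$ samples, when outcomes begin to repeat, and we need to go well past this point. Instead we bound the Fisher information under a Gaussian prior, in the tradition of~\cite{gl,gm}. The closest recent arguments are those of Keskin et al.~\cite{klmr} and Nayak and Zhou~\cite{nz}, for limited joint measurements on $\rho$ alone. The new difficulty is that the purification is a hidden variable shared by all the copies, so a late measurement can make early outcomes more informative. We control this effect by revealing, after each measurement, a coarse approximation to the amplitude of the observed outcome. This makes the posterior distribution of the purification log-concave, whatever measurements were chosen.

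\section{The argument}

We identify a vector in $XY$ with a $d\times m$ matrix, so that the reduced state of a unit vector $\psi$ is the matrix product $\psi\psi^\dagger$. We write $|\cdot|$ for the Euclidean (Frobenius) norm and $\|\cdot\|$ for the operator norm. Gradients are taken with respect to the real inner product $U\cdot V=\mathrm{Re}\Tr(U^\dagger V)$. A standard Gaussian vector or matrix is complex, with density proportional to $e^{-|U|^2}$. We use standard bounds on the extreme singular values of such matrices; see~\cite[Chapter 6]{as}. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{The lower bound}

We prove that $\Omega(N_F)$ and $\Omega(N_T)$ samples are necessary even with a hint. If $d=2$, these bounds are $\Omega(1/\epsilon)$ and $\Omega(1/\delta^2)$, and they follow from distinguishing two nearby pure product states. So assume $d\geq3$, and put
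\[
 k=\lfloor r/2\rfloor,\qquad \ell=d-1-k\geq d/4 .
\]
Let $\kappa,\eta\in(0,1]$ be parameters to be chosen later, and let $a=\kappa/\sqrt{km}$. For $\Phi\in\C^{k\times m}$ and $W\in\C^{\ell\times k}$, the input state is $\psi=\Psi/|\Psi|$, where
\begin{equation}\label{eq:family}
 \Psi=\begin{pmatrix} 1\ \ 0\ \cdots\ 0\\ a\Phi\\ aW\Phi\end{pmatrix}\in\C^{d\times m}.
\end{equation}
Its rank is at most $k+1\leq r$, and $|\Psi|\geq1$. The hint is the matrix obtained by setting $\Phi=0$. We take $\Phi$ to be standard Gaussian. The plan is to show that the outcomes say little about $W$, whereas a good estimate of $\rho$ would nearly determine $W$.

\paragraph{Revealing the amplitudes.}
We may refine each POVM into rank-one elements $\ketbra{w_x}{w_x}$. We write $\sum_x$ for the sum or integral over outcomes, and $y_x=\langle w_x|\Psi\rangle$. Define $h:\C\to[0,\infty)$ by
\[
 h(u)=c_h\,\max\{0,\,1-4|u-1|^2\}^4,
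\]
with $c_h$ chosen so that $\int_\C h(1/v)\,dv=1$ for the area measure $dv$. This function is log-concave, and $\sqrt h$ has a bounded continuous gradient. A change of variables gives $\int_\C h(y/z)\,dz=|y|^2$ for every $y\in\C$.

We replace the outcome $x$ by an \emph{observation} $o=(x,z,\tau)$, where $z\in\C\setminus\{0\}$ and $\tau\geq0$, drawn from the density
\begin{equation}\label{eq:density}
 p_\Psi(o)=e^{-\tau|\Psi|^2}\,h(y_x/z).
\end{equation}
Integrating out $z$ and $\tau$ leaves $|y_x|^2/|\Psi|^2$, which is the Born rule. So the algorithm can be run unchanged on the observations. The number $z$ approximates the amplitude $y_x$ to constant relative error, and $\tau$ is exponential with rate $|\Psi|^2$. The purpose of the construction is that \emph{for each fixed $o$, the density \eqref{eq:density} is a log-concave function of $\Psi$}.

Where $p_\Psi(o)>0$, we have
\[
 \nabla_\Psi\log p_\Psi(o)=-2\tau\Psi+\zeta w_x
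\]
for a complex number $\zeta=\zeta(y_x,z)$ of modulus $|\nabla\log h(y_x/z)|/|z|$. Write $y\sim z$ if $|z|/2\leq|y|\leq3|z|/2$. Since $|\Psi|\geq1$ and $\nabla\sqrt h$ is bounded,
\begin{equation}\label{eq:zeta}
 p_\Psi(o)\,|\zeta|^2\leq Ce^{-\tau}\,|z|^{-2}\,\mathbf 1[y_x\sim z].
\end{equation}
The right side has integral at most $C$ over $(z,\tau)$, whatever the value of $y_x$. Also $\E\tau^2=2/|\Psi|^4$. Hence for every direction $V$,
\begin{equation}\label{eq:fisher}
 \E_{o\sim p_\Psi}\big(V\cdot\nabla_\Psi\log p_\Psi(o)\big)^2
 \leq 16|V|^2+C\sum_x|\langle w_x|V\rangle|^2\leq C|V|^2 .
\end{equation}

We will differentiate under integrals freely. This is justified because, for $1\leq|\Psi|\leq b$, both $p_\Psi(o)$ and its gradient are bounded by
\[
 Ce^{-\tau}\big(1+\tau b+|w_x|/|z|\big)\,\mathbf 1\big[|z|\leq2b|w_x|\big],
\]
whose integral is at most $Cb^3dm$ for every POVM. In particular, $\nabla_\Psi\log p_\Psi(o)$ has mean zero.

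\paragraph{The posterior.}
Until the end of Proposition~\ref{prop:info}, fix $W$ with $\|W\|\leq1$. Let $\mathcal F_t$ consist of the algorithm's internal randomness and the observations $o_1,\ldots,o_t$. It determines the next POVM. Let $\pi_t$ be the law of $\Phi$ given $\mathcal F_t$, and let $\mu_t$ be its mean.

Since $\Psi$ is an affine function of $\Phi$, the density of $\pi_t$ is $e^{-|\Phi|^2}$ times a log-concave function. Every such measure $\pi$ has the following two properties.
\begin{itemize}
\item[(P1)] For Lipschitz $f$, we have $\Var_\pi f\leq\E_\pi|\nabla f|^2$ (Brascamp and Lieb~\cite{bl}).
\item[(P2)] For a real affine function $f\not\equiv0$, we have $\E_\pi f^4\leq C(\E_\pi f^2)^2$, and $\pi(|f|\leq u\,\E_\pi|f|)\leq Cu$ for all $u>0$. This holds for all log-concave measures; see~\cite{cw}.
\end{itemize}
The first lemma says that one more observation barely changes our estimate of any function of $\Phi$.

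\begin{lemma}\label{lem:contract}
Condition on $\mathcal F_t$, and let $o$ be the next observation. For every vector-valued function $S$ of $\Phi$ that is square-integrable under $\pi_t$,
\[
 \E\,\big|\E[S\mid o]-\E S\big|^2\leq Ca^2\,\E|S|^2 .
\]
\end{lemma}

\begin{proof}
Let $f(o)$ be bounded and real with mean zero, and let $(Tf)(\Phi)=\E[f\mid\Phi]$. The map $\Phi\mapsto\Psi$ is $\sqrt2\,a$-Lipschitz. Thus Cauchy--Schwarz and \eqref{eq:fisher} give $|\nabla Tf|^2\leq Ca^2\,\E[f^2\mid\Phi]$. By (P1), $\E(Tf)^2\leq Ca^2\,\E f^2$.

So $T$ has squared norm at most $Ca^2$ as an operator between the $L^2$ spaces of mean-zero functions. Its adjoint is $S\mapsto\E[S\mid o]$, which has the same norm. Apply this to each real coordinate of $S-\E S$.
\end{proof}

The means $\mu_t$ form a martingale with $\mu_0=0$, and $\E|\Phi|^2=km$. Taking $S=\Phi$ in the lemma gives
\begin{equation}\label{eq:mean}
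 \E|\mu_t|^2\leq Cta^2km=Ct\kappa^2 .
\end{equation}

\paragraph{The information about $W$.}
Let $G_t=\nabla_W\log p_\Psi(o_t)$ be the score of the $t$-th observation. It depends on the hidden matrix $\Phi$. Summing \eqref{eq:fisher} over an orthonormal basis of directions for $W$ gives
\begin{equation}\label{eq:full}
 \E|G_t|^2\leq Ca^2\ell\,\E|\Phi|^2=C\kappa^2\ell .
\end{equation}
The next lemma bounds the part of this score that is visible without knowing $\Phi$.

\begin{lemma}\label{lem:fresh}
For every $t\geq0$,
\[
 \E\,\big|\E[G_{t+1}\mid\mathcal F_{t+1}]\big|^2\leq C\kappa^2\ell\Big(\frac1k+\frac{t\kappa^2}{km}\Big).
\]
\end{lemma}

\begin{proof}
Write $o_{t+1}=o=(x,z,\tau)$, and let $b_x\in\C^{\ell\times m}$ consist of the last $\ell$ rows of $w_x$. By the chain rule,
\[
 G_{t+1}=-2\tau a^2W\Phi\Phi^\dagger+a\zeta\, b_x\mu_t^\dagger+a\zeta\, b_x(\Phi-\mu_t)^\dagger .
\]
For the first two terms we drop the conditional expectation, using Jensen's inequality. The first has second moment at most
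\[
 8a^4\,\E|\Phi\Phi^\dagger|^2=8a^4km(k+m)\leq16\kappa^4/k .
\]
Completeness of the POVM gives $\sum_x|b_x\mu_t^\dagger|^2=\ell|\mu_t|^2$. By \eqref{eq:zeta} and \eqref{eq:mean}, the second term therefore has second moment at most $Ca^2\ell t\kappa^2$. Both bounds are of the required size.

For the third term, condition on $\mathcal F_t$ and write $\pi=\pi_t$. The observation has density $\bar p(o)=\E_\pi\, p_\Psi(o)$. Fix $o$ and a row $b$ of $b_x$, and let $U=b(\Phi-\mu_t)^\dagger\in\C^k$. For a unit vector $v\in\C^k$, the real and imaginary parts of $\langle v|U\rangle$ are real affine functions of $\Phi$ with mean zero and Lipschitz constant $|b|$. So (P1) and (P2) give $\E_\pi|\langle v|U\rangle|^4\leq C|b|^4$. Using Cauchy--Schwarz twice, together with \eqref{eq:zeta},
\begin{align*}
 \bar p(o)\,\big|\E[\zeta U\mid o]\big|^2
 &=\sup_{|v|=1}\frac{\big|\E_\pi\big[p_\Psi(o)\,\zeta\,\langle v|U\rangle\big]\big|^2}{\E_\pi\, p_\Psi(o)}\\
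 &\leq\sup_{|v|=1}\E_\pi\big[p_\Psi(o)\,|\zeta|^2\,|\langle v|U\rangle|^2\big]\\
 &\leq Ce^{-\tau}\,|z|^{-2}\,\pi(y_x\sim z)^{1/2}\,|b|^2 .
\end{align*}
This is where a factor of $k$ is saved: we pay for one direction $v$, and not for all $k$ coordinates of $U$.

Let $L=\E_\pi|y_x|$. If $L=0$, the last expression vanishes. Otherwise, one of $\mathrm{Re}\,y_x$ and $\mathrm{Im}\,y_x$ has expected absolute value at least $L/2$. Applying (P2) to it, and Markov's inequality to $|y_x|$, we get
\[
 \pi(y_x\sim z)\leq C\min\{|z|/L,\ L/|z|\}.
\]
Hence $\int_\C|z|^{-2}\pi(y_x\sim z)^{1/2}\,dz\leq C$, independently of $L$. Now integrate over $(z,\tau)$ and sum over the rows and over $x$. The third term contributes at most
\[
 Ca^2\sum_x|b_x|^2=Ca^2\ell m=C\kappa^2\ell/k. \qedhere
\]
\end{proof}

Let $S_t=G_1+\cdots+G_t$ and $s_t=\E[S_t\mid\mathcal F_t]$. Then $\E|s_n|^2$ is the trace of the Fisher information about $W$ in all $n$ observations.

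\begin{proposition}\label{prop:info}
For every single-copy algorithm and every $W$ with $\|W\|\leq1$,
\[
 \E|s_n|^2\leq J:=Cn\kappa^2\ell\,\min\Big\{1,\ \frac1k+\frac{n\kappa^2}{km}\Big\}.
\]
\end{proposition}

\begin{proof}
Given $\Phi$ and $\mathcal F_t$, the score $G_{t+1}$ has mean zero. So \eqref{eq:full} gives $\E|S_t|^2\leq Ct\kappa^2\ell$, and the first bound follows from Jensen's inequality. For the same reason $s_t$ is a martingale. Its increments are
\[
 s_{t+1}-s_t=\big(\E[S_t\mid\mathcal F_{t+1}]-\E[S_t\mid\mathcal F_t]\big)+\E[G_{t+1}\mid\mathcal F_{t+1}].
\]
The first term records how the new observation changes the meaning of the old ones. Given $\mathcal F_t$, the matrix $S_t$ is a function of $\Phi$. By Lemma~\ref{lem:contract}, this term has second moment at most $Ca^2\cdot t\kappa^2\ell$. Lemma~\ref{lem:fresh} bounds the other term. Summing over $t<n$ gives the second bound.
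\end{proof}

\paragraph{Recovering $W$ from the output.}
Call $\Phi$ \emph{regular} if $c_0mI\preceq\Phi\Phi^\dagger\preceq C_0mI$. Since $m\geq2k$, we can fix absolute constants $0<c_0\leq1\leq C_0$ so that $\Phi$ is regular with probability at least $0.99$. Call $(W,\Phi)$ \emph{admissible} if $\Phi$ is regular and $\|W\|\leq\eta$. For a large constant $K$, choose
\[
 (\kappa^2,\eta)=
 \begin{cases}
 (K\epsilon,\ 1)&\text{for fidelity tomography},\\
 (1/(2C_0),\ K\delta)&\text{for trace distance tomography}.
 \end{cases}
\]
We assume that $\epsilon$ and $\delta$ are small enough that $\kappa^2\leq1/(2C_0)$ and $\eta\leq1$. An admissible pair then has $|\Psi|^2\leq2$, so the hint is valid for it.

Given the output $\sigma$, choose any admissible pair $(W',\Phi')$ for which $\sigma$ is a correct answer, and let $\rho'$ be its reduced state. If there is no such pair, put $W'=0$. We claim that when $(W,\Phi)$ is admissible and the algorithm succeeds,
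\begin{equation}\label{eq:decode}
 |W-W'|^2\leq C\eta^2k/K .
\end{equation}
To see this, let $D=W-W'$ and $A=a^2\Phi\Phi^\dagger/|\Psi|^2$, so that $A\succeq(c\kappa^2/k)I$. Consider the $\ell\times d$ matrix $\Lambda=(\,0\ \ {-W'}\ \ I\,)$, with blocks matching \eqref{eq:family}. It satisfies $\|\Lambda\|^2\leq2$, $\Lambda\rho'=0$ and $\Lambda\Psi=aD\Phi$.

For fidelity, let $\Pi$ project onto the range of $\Lambda^\dagger$. Since $\Pi\rho'=0$, we have $F(\rho,\rho')\leq1-\Tr(\Pi\rho)$, as in the projection step of~\cite{yuen}. Since $\sqrt{1-F}$ is a metric,
\[
 4\epsilon\geq1-F(\rho,\rho')\geq\Tr(\Pi\rho)\geq\tfrac12\Tr(DAD^\dagger)\geq c\kappa^2|D|^2/k .
\]
For trace distance, the middle block column of $\Lambda(\rho-\rho')$ is $DA$. Thus $\|DA\|_1\leq4\sqrt2\,\delta$, and so $\|D\|_1\leq Ck\delta$. Therefore $|D|^2\leq\|D\|\,\|D\|_1\leq C\eta k\delta$. This proves \eqref{eq:decode} in both cases.

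\paragraph{Comparing the two bounds.}
We finish with the integration by parts that underlies the van Trees inequality~\cite{gl}. Let $Z\in\C^{\ell\times k}$ be standard Gaussian and independent of $\Phi$. For a large constant $R$, set
\[
 W=\theta Z,\qquad \theta=\frac{\eta}{2R\sqrt d}.
\]
Let $\chi(Z)$ equal $1$ for $\|Z\|\leq R\sqrt d$, equal $0$ for $\|Z\|\geq2R\sqrt d$, and be linear in $\|Z\|$ in between. Then $|\nabla\chi|\leq1/R$, and $\|W\|\leq\eta$ on the support of $\chi$.

Let $Z'=W'/\theta$ and $f=Z'/|Z'|$, with $f=0$ if $Z'=0$. Note that $f$ is determined by $\mathcal F_n$. Gaussian integration by parts in $Z$, followed by Proposition~\ref{prop:info}, gives
\begin{equation}\label{eq:stein}
\begin{split}
 2\,\E[\chi\, f\cdot Z]&=\theta\,\E[\chi\, f\cdot S_n]+\E[f\cdot\nabla\chi]\\
 &=\theta\,\E[\chi\, f\cdot s_n]+\E[f\cdot\nabla\chi]\ \leq\ \theta\sqrt J+1/R .
\end{split}
\end{equation}
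On the other hand, we always have $f\cdot Z\geq|Z|-2|Z-Z'|$ and $f\cdot Z\geq-|Z|$. For each $Z$ in the support of $\chi$, the bound \eqref{eq:decode} holds with probability at least $0.99\cdot\frac23=0.66$. Hence
\[
 \E[f\cdot Z\mid Z]\geq0.3\,|Z|-CR\sqrt{dk/K}.
\]
We have $\E|Z|\geq c\sqrt{\ell k}$, $\E|Z|^2=\ell k$, and $\Pr(\chi\neq1)\leq C/R$. So $\E[\chi|Z|]\geq c\sqrt{\ell k}$ for all large $R$.

Choose $R$ large enough that the term $1/R$ in \eqref{eq:stein} can be absorbed, and then choose $K$ large in terms of $R$. Since $\ell\geq d/4$, we obtain $\theta^2J\geq c\ell k$. In other words,
\[
 n\kappa^2\,\min\Big\{1,\ \frac1k+\frac{n\kappa^2}{km}\Big\}\geq\frac{c\,dk}{\eta^2}.
\]
The first entry of the minimum gives $n\kappa^2\geq c\,dk/\eta^2$. The second gives $n\kappa^2\geq c\min\{dk^2/\eta^2,\ k\sqrt{dm}/\eta\}$. Together they imply
\[
 n\geq\frac{c\,rd}{\kappa^2\eta^2}\,\min\Big\{r,\ 1+\eta\sqrt{m/d}\Big\}.
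\]
Our two choices of $(\kappa,\eta)$ yield $n=\Omega(N_F)$ and $n=\Omega(N_T)$.

\subsection{The algorithms}

We use two tools. The first is the \emph{Gaussian measurement}, whose POVM elements are $\ketbra vv$ weighted by the standard Gaussian law of $v$. Suppose it is applied to a subnormalized state $\omega$. Record $\ketbra vv-I$ when the outcome is $v$, and record $0$ with the remaining probability $1-\Tr\omega$. By Gaussian moment formulas the record has mean $\omega$, and each of its matrix elements between unit vectors has second moment $O(\Tr\omega)$.

We combine this with the median-of-means estimator, as in~\cite{hkp}. Let $\mathcal N$ be a finite set of unit vectors, and let $w\geq\max\{\Tr\omega,\xi^2\}$ be known. Then
\begin{equation}\label{eq:mom}
 O\big(w\,\xi^{-2}\log(|\mathcal N|/\beta)\big)
\end{equation}
samples estimate $\bra u\omega\ket u$ to within $\xi$ for all $u\in\mathcal N$, with probability at least $1-\beta$.

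The second tool converts bounds on linear statistics into a bound on fidelity. Let $\mathcal H$ be the set of Hermitian $d\times d$ matrices $H$ with $\|H\|\leq1$ and rank at most $2r$.

\begin{lemma}\label{lem:test}
Let $A=\alpha\rho$ and $B=\alpha'\sigma$, where $\rho,\sigma$ are states of rank at most $r$, $\alpha>0$ and $\alpha'\geq0$. There is an $H\in\mathcal H$ such that
\[
 \alpha\,(1-F(\rho,\sigma))\leq\Tr\big(H(A-B)\big)=\Tr\big(H^2(A+B)\big).
\]
\end{lemma}

\begin{proof}
Write $F=F(\rho,\sigma)$. By the theorem of Fuchs and Caves~\cite{fc}, the span of the supports of $A$ and $B$ has an orthonormal basis in which their diagonal entries satisfy $\sum_i\sqrt{A_{ii}B_{ii}}=\sqrt{\alpha\alpha'F}$. Let $H$ be diagonal in this basis with entries $(A_{ii}-B_{ii})/(A_{ii}+B_{ii})$, and zero outside the span. Both traces equal
\[
 \sum_i\frac{(A_{ii}-B_{ii})^2}{A_{ii}+B_{ii}}
 \geq\sum_i\big(\sqrt{A_{ii}}-\sqrt{B_{ii}}\big)^2
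 =\alpha+\alpha'-2\sqrt{\alpha\alpha'F}\geq\alpha(1-F). \qedhere
\]
\end{proof}

\paragraph{Using the purification.}
The hint serves as a phase reference, a device also used in~\cite{acgn}. It lets us form a noisy linear estimate of the matrix $\psi$. This estimate can be far from $\psi$. However, most of the noise in its Gram matrix is a known multiple of the identity, which we subtract. The same effect governs the classical estimation of one singular subspace of a very rectangular matrix~\cite{cz}.

Let $\epsilon_1=C_1rd/n$ and $\epsilon_2=C_1r(d+\sqrt{dm})/n$ for a large constant $C_1$. Given a hint $g$, the algorithm $\mathcal A$ has the following steps.
\begin{enumerate}
\item Apply the Gaussian measurement to each of the $n$ copies of $\ket\psi$, obtaining $v_1,\ldots,v_n$.
\item Compute the $d\times m$ matrix $\widehat\Theta=\frac1n\sum_t\langle v_t|g\rangle\,v_t-g$ and the number $s^2=n^{-2}\sum_t|\langle v_t|g\rangle|^2$.
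\item Compute $M=\widehat\Theta\widehat\Theta^\dagger-s^2mI$.
\item Find a positive semidefinite matrix $B$ of rank at most $r$ such that
\begin{equation}\label{eq:feasible}
 |\Tr(H(M-B))|\leq\sqrt{\epsilon_1\Tr(H^2B)}+\epsilon_2\qquad\text{for all }H\in\mathcal H .
\end{equation}
Output $\sigma=B/\Tr B$. If there is no such $B$, or if $B=0$, output any pure state.
\end{enumerate}

To analyze $\mathcal A$, let $\Theta=\E\widehat\Theta=\langle\psi|g\rangle\psi$. Then $A:=\Theta\Theta^\dagger=\alpha\rho$, where $\alpha=|\langle\psi|g\rangle|^2\in[1/2,1]$.

Let $P$ project onto the span of $\ket g$ and $\ket\psi$. The density of $v_t$ relative to the Gaussian law depends only on $Pv_t$. So the vectors $(I-P)v_t$ are standard Gaussian in the range of $I-P$, and are independent of the vectors $Pv_t$. The coefficients $\langle v_t|g\rangle$ depend only on the latter. Hence $(I-P)\widehat\Theta=s(I-P)\Gamma$ for a standard Gaussian $d\times m$ matrix $\Gamma$, where we adjoin an independent component $P\Gamma$. Thus
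\[
 \widehat\Theta=\Theta+s\Gamma+E,\qquad E=P(\widehat\Theta-\Theta)-sP\Gamma .
\]
Both $s^2$ and $|E|^2$ have expectation $O(1/n)$. Let $Q$ be the projector of rank at most $r$ onto the row space of $\psi$, so that $\Theta Q=\Theta$. With probability at least $0.99$,
\[
 s^2+|E|^2\leq\frac Cn,\qquad|\Gamma Q|^2\leq Crd,\qquad|\Gamma E^\dagger|^2\leq\frac{Cd}n,\qquad\|\Gamma\Gamma^\dagger-mI\|\leq C(d+\sqrt{dm}).
\]
The first two bounds follow from Markov's inequality. For the third, expand $E$ in an orthonormal basis of the range of $P$, and note that $\E|\Gamma u^\dagger|^2=d$ for each of the at most two basis vectors $u$. The fourth is the standard bound for a Wishart matrix.

Expanding $M-A$, we find for all $H\in\mathcal H$ that
\begin{align*}
 |\Tr(H(M-A))|\leq{}&2|H\Theta|\,\big(|E|+s|\Gamma Q|\big)+|E|^2\\
 &+2s\sqrt{2r}\,|\Gamma E^\dagger|+2rs^2\|\Gamma\Gamma^\dagger-mI\| .
\end{align*}
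Since $|H\Theta|^2=\Tr(H^2A)$, the matrix $A$ satisfies \eqref{eq:feasible} when $C_1$ is large enough. So Step 4 finds some $B$, and for all $H\in\mathcal H$,
\[
 |\Tr(H(A-B))|\leq\sqrt{2\epsilon_1\Tr(H^2(A+B))}+2\epsilon_2 .
\]

Take $H$ from Lemma~\ref{lem:test}, and let $x$ be the common value of the two traces. Then $x\leq\sqrt{2\epsilon_1x}+2\epsilon_2$, so $1-F(\rho,\sigma)\leq2x=O(\epsilon_1+\epsilon_2)$.

Next take $H=\operatorname{sign}(A-B)$ and $x=\|A-B\|_1$. Then $\Tr(A+B)\leq2+x$, so $x=O(\sqrt{\epsilon_1}+\epsilon_1+\epsilon_2)$. Also $\|\rho-\sigma\|_1\leq2x/\alpha$.

Therefore $\mathcal A$ solves the two problems with
\begin{equation}\label{eq:costA}
 O\Big(\frac{rd+r\sqrt{dm}}{\epsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{rd}{\delta^2}+\frac{r\sqrt{dm}}{\delta}\Big)
\end{equation}
samples respectively.

\paragraph{Finding a hint.}
The unit vectors of Schmidt rank at most $2r$ have a $1/4$-net $\mathcal N$ of size $e^{O(r(d+m))}$, obtained by covering the factors of the singular value decomposition~\cite{cp}. By \eqref{eq:mom}, $O(r(d+m))$ samples estimate $|\langle u|\psi\rangle|^2$ to within $1/8$ for all $u\in\mathcal N$, with probability $0.99$. Choose any unit vector $g$ of Schmidt rank at most $r$ that agrees with these estimates to within $1/8$.

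Let $\Delta=\ketbra\psi\psi-\ketbra gg$. Its norm is attained at a vector in the span of $\ket\psi$ and $\ket g$, which has Schmidt rank at most $2r$. Passing to the nearest point of $\mathcal N$ gives $\|\Delta\|\leq\frac14+\frac12\|\Delta\|$. So $|\langle g|\psi\rangle|^2=1-\|\Delta\|^2\geq3/4$, and $g$ is a hint.

\paragraph{Ignoring the purification.}
For trace distance, $O(r^2d/\delta^2)$ single-copy measurements on $\rho$ suffice~\cite{gkkt}. For fidelity we need the bound $O(r^2d/\epsilon)$. The following algorithm $\mathcal B$ refines its estimate scale by scale, as those of~\cite{chlls,fo} do, but avoids their logarithmic factors. Let $\lambda_*$ be a power of two that is a small constant times $\epsilon/r$.
\begin{enumerate}
\item For $\lambda=1,\frac12,\frac14,\ldots,\lambda_*$ in turn, find a positive semidefinite $\sigma_\lambda$ of rank at most $r$ with
\begin{equation}\label{eq:spectral}
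 \tfrac12(\rho+\lambda I)\preceq\sigma_\lambda+\lambda I\preceq2(\rho+\lambda I).
\end{equation}
\item Estimate the first $r$ rows of $\rho$ in the eigenbasis of $\sigma_{\lambda_*}$, and output a state that fits them.
\end{enumerate}

In Step 1 we start from $\sigma_1=0$. Given $\sigma_\lambda$, put $T=\sqrt\lambda\,(\sigma_\lambda+\lambda I)^{-1/2}\preceq I$. Applying the filter $T$ to a copy of $\rho$ gives the subnormalized state $\omega=T\rho T$. It has norm at most $2\lambda$ and rank at most $r$, so $\Tr\omega\leq2r\lambda$.

Estimate $\bra u\omega\ket u$ to within $\lambda/32$ on a $1/4$-net of the unit sphere of $\C^d$. Choose any positive semidefinite $\sigma_{\lambda/2}$ of rank at most $r$ for which $T\sigma_{\lambda/2}T$ agrees with the estimates to this accuracy. Then $\|T(\sigma_{\lambda/2}-\rho)T\|\leq\lambda/8$, and so
\[
 \pm(\sigma_{\lambda/2}-\rho)\preceq\tfrac18(\sigma_\lambda+\lambda I)\preceq\tfrac12\big(\rho+\tfrac\lambda2I\big).
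\]
This gives \eqref{eq:spectral} at the next scale. We allow failure probability $\beta=\lambda_*/(100\lambda)$ at scale $\lambda$. By \eqref{eq:mom}, that scale uses $O(r(d+\log(1/\beta))/\lambda)$ samples. In total, Step 1 fails with probability at most $0.02$ and uses $O(rd/\lambda_*)=O(r^2d/\epsilon)$ samples.

In Step 2, let $B=\sigma_{\lambda_*}+\lambda_*I$. Work in an eigenbasis $e_1,\ldots,e_d$ of $B$ with eigenvalues $B_1\geq\cdots\geq B_d$, so that $B_j=\lambda_*$ for $j>r$. By \eqref{eq:spectral} we have $\rho\preceq2B$, and hence $\Tr(B^{-1}\rho)\leq2r$. For $i\leq r$, $j>i$ and each fourth root of unity $\nu$, define
\[
 w_{ij\nu}=\gamma_{ij}\,e_i+\frac{\nu}{\sqrt r}\,e_j,\qquad\gamma_{ij}^2=\frac{B_j}{dB_i}.
\]
The operators $\ketbra{w_{ij\nu}}{w_{ij\nu}}$, together with $\ketbra{e_i}{e_i}$ for $i\leq r$, sum to at most $9I$. Divide them by $9$, complete them to a POVM, and measure $n$ copies of $\rho$. We have
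\[
 \sum_\nu\bar\nu\bra{w_{ij\nu}}\rho\ket{w_{ij\nu}}=4\gamma_{ij}\rho_{ij}/\sqrt r .
\]
So the empirical frequencies give an unbiased estimate $\hat\rho_{ij}$ of $\rho_{ij}$ with variance at most
\[
 \frac{Cr}{n\gamma_{ij}^2}\Big(\gamma_{ij}^2\rho_{ii}+\frac{\rho_{jj}}r\Big)\leq\frac{CB_i}n\Big(r+\frac{d\rho_{jj}}{B_j}\Big).
\]
They also give unbiased estimates $\hat\rho_{ii}$ for $i\leq r$, with variance at most $CB_i/n$. In terms of the seminorm
\[
 \|\Delta\|_*^2=\sum_{i\leq r}\sum_{j\geq i}\frac{|\Delta_{ij}|^2}{B_i},
\]
we conclude that $\E\|\hat\rho-\rho\|_*^2\leq Cr^2d/n$.

The output $\sigma$ minimizes $\|\hat\rho-\sigma\|_*$ over states of rank at most $r$ with $\sigma\preceq2B$. Since $\rho$ is such a state, $\Delta=\rho-\sigma$ satisfies $\|\Delta\|_*^2\leq Cr^2d/n$ with probability $0.99$. On the indices greater than $r$, the blocks of $\rho$ and $\sigma$ have norm at most $2\lambda_*$ and rank at most $r$. So the corresponding block of $\Delta$ has trace norm at most $4r\lambda_*$.

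Take $H$ from Lemma~\ref{lem:test} for the pair $\rho,\sigma$, and let $x=\Tr(H\Delta)$. Cauchy--Schwarz and \eqref{eq:spectral} give
\[
 x\leq2\|\Delta\|_*\sqrt{\Tr(BH^2)}+4r\lambda_*\leq2\|\Delta\|_*\sqrt{2x+4r\lambda_*}+4r\lambda_* .
\]
Hence $1-F(\rho,\sigma)\leq x=O(r^2d/n+r\lambda_*)$. So $\mathcal B$ succeeds with $O(r^2d/\epsilon)$ samples in total.

\paragraph{Proof of Theorems~\ref{thm:main} and~\ref{thm:hint}.}
The lower bounds were proved with a hint, so they also hold without one.

For fidelity, use $\mathcal B$ if $m\geq r^2d$, and use $\mathcal A$ otherwise. For trace distance, use~\cite{gkkt} if $m\geq r^2d/\delta^2$, and use $\mathcal A$ otherwise. By \eqref{eq:costA} the costs are $O(N_F)$ and $O(N_T)$.

Only $\mathcal A$ needs a hint, and finding one costs $O(r(d+m))$ samples. If $m\leq d/\epsilon^2$, this is dominated by the first bound in \eqref{eq:costA}. If $m\leq d/\delta^2$, it is dominated by the second. \qed

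\section{Conclusion}

For $\epsilon\leq c/r$, measuring the copies of a purification separately costs a factor of $\Theta(\min\{r,1+\sqrt{m/d}\})$ over the optimal $rd/\epsilon$ rate for fidelity tomography. With a hint, the same holds for every $\epsilon\leq c$. The lower bound rests on writing the Born rule as a marginal of a log-concave likelihood with bounded Fisher information. That step makes no use of the bipartite structure, so it may apply to other adaptive single-copy problems about pure states.

Two questions remain open.

(a) What is the sample complexity without a hint when $d/\epsilon^2<m<r^2d$, or, for trace distance, when $d/\delta^2<m<r^2d/\delta^2$? Our bounds do not match in these ranges. We suspect that the $rm$ samples spent on finding a hint are essentially unavoidable for any algorithm that gains a polynomial factor from $X$. Our argument cannot show this, because the revealed amplitudes already supply a phase reference.

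(b) How does the tradeoff change when $t$ copies of the purification can be measured together? The amplitudes then have degree $t$ in the state, and revealing them no longer makes the posterior log-concave.

\begin{thebibliography}{99}

\bibitem{acgn} J. van Apeldoorn, A. Cornelissen, A. Gily\'en, and G. Nannicini. Quantum tomography using state-preparation unitaries. In \emph{SODA}, 2023.

\bibitem{as} G. Aubrun and S. Szarek. \emph{Alice and Bob Meet Banach}. American Mathematical Society, 2017.

\bibitem{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{cz} T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46, 2018.

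\bibitem{cp} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inf. Theory} 57, 2011.

\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem{cchl} S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. In \emph{FOCS}, 2021.

\bibitem{chlls} S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke. When does adaptivity help for quantum state learning? In \emph{FOCS}, 2023.

\bibitem{fo} S. T. Flammia and R. O'Donnell. Quantum chi-squared tomography and mutual information testing. \emph{Quantum} 8, 2024.

\bibitem{fc} C. A. Fuchs and C. M. Caves. Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.} 3, 1995.

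\bibitem{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{gm} R. D. Gill and S. Massar. State estimation for large ensembles. \emph{Phys. Rev. A} 61, 2000.

\bibitem{gkkt} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp. Fast state tomography with optimal error bounds. \emph{J. Phys. A} 53, 2020.

\bibitem{haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63, 2017.

\bibitem{hkp} H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.

\bibitem{klmr} U. Keskin, J. Luo, M. Majid, and M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

\bibitem{lgdc} Z. Liu, W. Gong, Z. Du, and Z. Cai. Exponential separations between quantum learning with and without purification. arXiv:2410.17718, 2024.

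\bibitem{nz} A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.

\bibitem{ow} R. O'Donnell and J. Wright. Efficient quantum tomography. In \emph{STOC}, 2016.

\bibitem{pstw} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806, 2025.

\bibitem{psw} A. Pelecanos, J. Spilecki, and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv preprint, 2025.

\bibitem{ssw} T. Scharnhorst, J. Spilecki, and J. Wright. Optimal lower bounds for quantum state tomography. arXiv:2510.07699, 2025.

\bibitem{twz} E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. arXiv preprint, 2025.

\bibitem{yuen} H. Yuen. An improved sample complexity lower bound for (fidelity) quantum state tomography. \emph{Quantum} 7, 2023.

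\end{thebibliography}

\end{document}
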